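# Ambiguous Commitments Are NP-Hard to Approximate with Five Leader Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a leader who announces one set of mixed strategies to $k$ followers, each of whom maximizes his worst-case payoff over that set. Collina, Derr and Roth gave a polynomial-time approximation algorithm for a leader with two actions. They proved exact optimization NP-hard when her number of actions grows with $k$. We ask how far their algorithm can be extended.

We show that five leader actions already rule out approximation. Even if each follower action is worth $0$ or $1$ to the leader, it is NP-hard to distinguish optimal value $k$ from optimal value at most $\epsilon k$. This holds for every fixed $\epsilon>0$ and every tie-breaking rule. In zero-sum games with six leader actions, it is NP-hard to tell whether ambiguity is almost useless or helps by an arbitrarily large constant factor.

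At finite precision, the number five is tight unless NP has quasi-polynomial-time algorithms. With at most four leader actions and payoffs in $[0,1]$, we achieve additive error $\epsilon k$ in quasi-polynomial time. Here finite precision means either a given list of allowed distributions, with lexicographic tie-breaking, or an inverse-polynomial tolerance in the followers' responses. The five-action lower bound holds in these settings too.

## 1 Introduction

A Stackelberg leader with few actions ordinarily faces an easy problem. Suppose she has $n$ actions and announces one distribution to $k$ followers, who have $m$ actions each and break ties in her favor. Their indifference hyperplanes cut her simplex into $(km)^{O(n)}$ faces, and she can optimize over each by linear programming.

Collina, Derr and Roth [5] showed that she can gain a great deal by announcing a *set* of distributions instead. Ambiguity-averse followers guard against different members of the set, although only one member will be played. The leader must now search over convex sets. For $n=2$ these are intervals, and [5] searches over their endpoints. The hardness proof in [5] uses one leader action per vertex of a graph. This leaves room for the hope that a leader with a handful of actions can always get close to her optimum.

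We show that this hope fails at $n=5$. A leader may have a commitment that makes every follower act as she wishes, and yet be unable to find one that earns one percent of that payoff.

For intuition, think of each follower as asking the commitment to touch a certain hyperplane near a certain point without crossing it. The leader wants to grant many requests at once. With four actions her commitment is at most three-dimensional, so its boundary has a planar structure. After giving up on a few followers, she can split the problem into independent parts. With five actions there is room for a product of two polygons, and any vertex of one can be compared with any vertex of the other. This gives a small hardness gap. Replacing each request by a miniature copy of the whole instance then amplifies the gap without adding an action.

### 1.1 Overview of Our Contributions

- In Section 3, we recall the model and define its finite-precision versions.
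- In Section 4, we give an additive quasi-polynomial approximation scheme for these versions when $n\le4$ and payoffs lie in $[0,1]$ (Theorem 1). It rests on an exchange property of maxmin responses.
- In Section 5.1, we prove the main result: for $n=5$, distinguishing value $k$ from value at most $\epsilon k$ is NP-hard (Theorem 2). Under the Exponential Time Hypothesis (ETH), even a factor $k^{c/\log\log k}$ is unattainable in polynomial time, for some $c>0$. These bounds apply to the original model with any tie-breaking rule.
- In Section 5.2, we show that the ambiguity gap is NP-hard to approximate within any constant. Five leader actions suffice in general-sum games, and six in zero-sum games (Theorem 3).
- In Section 5.3, we rule out a polynomial-time factor $k^{1-\epsilon}$ under Gap-ETH, for a constant $n$ depending on $\epsilon$ (Theorem 4).

| Leader actions | Finding a good commitment | Source |
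|---|---|---|
| $2$ | error $\epsilon k$ in polynomial time, if no follower action is weakly dominated | [5] |
| $3,4$ | error $\epsilon k$ in quasi-polynomial time, at finite precision | Theorem 1 |
| $5$ | error $(1-\epsilon)k$ is NP-hard, with or without finite precision | Theorem 2 |
| constant $n(\epsilon)$ | factor $k^{1-\epsilon}$ is hard under Gap-ETH | Theorem 4 |

*Table 1: Approximability with payoffs in $[0,1]$ per follower.*

We do not determine whether the finite-precision restrictions can be removed for $n=3,4$.

## 2 Related Work

Maxmin behavior under ambiguity was axiomatized by Gilboa and Schmeidler [14]. Dütting, Feldman, Peretz and Samuelson [7] study a principal who exploits it through ambiguous contracts. Dütting, Feldman and Rashti [8] prove hardness when such a contract must be succinct. Both concern a single agent. The closest work to ours is [5], which introduced the multi-follower model. Its lower bound concerns exact optimization with $n=\Omega(k)$. We know of no published inapproximability result for this model.

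Two ways of allowing approximate responses appear in the literature. Dütting, Roughgarden and Talgam-Cohen [9] let the designer choose among them. Gan, Han, Wu and Xu [12] let an adversary choose. We cover both, and our hardness results need neither.

A change in complexity between three and four dimensions is familiar in geometry. Weighted covering by halfspaces has a quasi-polynomial approximation scheme in $\mathbb R^3$, due to Mustafa, Raman and Ray [17], and is APX-hard in $\mathbb R^4$, by Chan and Grant [4]. Our algorithm follows [17] and Adamaszek and Wiese [2] in recursing on planar separators. The additional difficulty is that a follower's response depends on the whole commitment, and he must be counted exactly once. Our exchange lemma handles this. It is an analogue of the additivity of nearest-point maps in convex geometry [18].

Abam, Lavasani and Pankratov [1] prove that the maximum weight convex polytope problem is hard to approximate in $\mathbb R^4$. Their weights have both signs, and their optimum can be a small part of the total absolute weight. Our main lower bound has nonnegative payoffs and a gap covering almost the whole payoff range. It borrows consistency graphs from [11] and amplification by graph composition from [13]. The new step is to realize both through maxmin incentives in a fixed dimension. Theorem 4 also uses random sparsification in the spirit of [3].

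## 3 Model

### 3.1 Coupled Stackelberg Games

We follow [5]. The leader has a set $A_L$ of $n$ actions. Each of $k$ followers $F$ has a set $A_F$ of at most $m$ actions. For $p\in\Delta(A_L)$ and $q\in\Delta(A_F)$, the follower's expected payoff is $U_F(p,q)$, and the leader's expected payoff against him is $U_{L_F}(p,q)$. Payoff matrices are rational and given explicitly.

A *commitment* is a nonempty closed convex set $P\subseteq\Delta(A_L)$. A finite set stands for its convex hull. The *guarantee* of a response $q$ is $\gamma_F(P,q)=\min_{p\in P}U_F(p,q)$. The set $\mathsf{BR}_F(P)$ of *maxmin responses* consists of the maximizers of the guarantee. A tie-breaking rule $s$ selects one of them, and

$$W(s,P)=\min_{p\in P}\sum_F U_{L_F}\big(p,s(\mathsf{BR}_F(P))\big),\qquad W^*(s)=\sup_P W(s,P).$$

Let $V^*$ be the optimal value of a singleton commitment when ties favor the leader. The *ambiguity gap* $G(s)$ is $W^*(s)/V^*$ if both values are positive, and $V^*/W^*(s)$ if both are negative.

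We call a game *binary* if the leader's payoff against each follower lies in $\{0,1\}$ and depends only on his action.

By the minimax theorem, for every $P$ and $F$ there is a *critical point* $p^*\in P$ with

$$\max_qU_F(p^*,q)=\max_q\gamma_F(P,q).$$

Every maxmin response is therefore a best response to $p^*$.

### 3.2 Finite Precision

One way to limit precision is to give a finite list $S\subseteq\Delta(A_L)$ and let the leader announce any nonempty subset. An example is the set $\Delta_Q$ of distributions whose probabilities are multiples of $1/Q$. These are the compositions of an urn with $Q$ balls. Every distribution is within $\ell_1$-distance $n/Q$ of $\Delta_Q$.

A tie-breaking rule is *lexicographic* if it successively maximizes a given list of rational linear functions of $q$, ending with the coordinates of $q$.

The other way is to allow a tolerance.

**Definition 1 (Approximate Responses).** Let $\mathsf{BR}^\delta_F(P)$ be the set of responses whose guarantee is within $\delta$ of the maximum. Define

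$$J^+_\delta(P,p)=\sum_F\max_{q\in\mathsf{BR}^\delta_F(P)}U_{L_F}(p,q),\qquad W^+_\delta(P)=\min_{p\in P}J^+_\delta(P,p).$$

Define $J^-_\delta$ and $W^-_\delta$ in the same way, with a minimum over $q$.

For every $s$ we have $W^-_\delta\le W^-_0\le W(s,\cdot)\le W^+_0\le W^+_\delta$. By the minimax theorem, $W^+_\delta(P)$ is the leader's worst-case payoff under her favorite profile of $\delta$-responses. For a finite set $X$, it is the value of a linear program. The function $J^-_\delta(X,\cdot)$ is concave and hence minimized at a point of $X$. So $W^-_\delta(X)$ can also be computed in polynomial time.

## 4 A Quasi-Polynomial Algorithm for $4\times m$-Stackelberg Games

Throughout this section, $n\le4$ and all payoffs lie in $[0,1]$. Distances are in $\ell_1$, so each payoff is $1$-Lipschitz in $p$.

We first show that each response is determined by four points of the commitment, and that separated parts of a commitment contribute additively. We then use planarity to find such parts.

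**Definition 2 (Probe).** A *probe* consists of a follower $F$ and a total order $\prec$ on pairs $(q,v)\in\Delta(A_F)\times[0,1]$. The order compares a list of linear functions lexicographically. For a nonempty finite set $X$, let $\operatorname{opt}(X)$ be the largest element of the polytope

$$\operatorname{Feas}(X)=\{(q,v):U_F(p,q)\ge v\text{ for all }p\in X\}.$$

This element depends only on $\operatorname{conv}X$ and can be found by linear programming.

**Lemma 1 (Small Bases).** For every probe and every $X$, there is a nonempty *basis* $X'\subseteq X$ of at most $n$ points such that $\operatorname{opt}(Y)=\operatorname{opt}(X)$ whenever $X'\subseteq Y\subseteq X$.

*Proof.* The pairs larger than $\operatorname{opt}(X)$ form a convex set. Let $I\subseteq\mathbb R^n$ be its image under $(q,v)\mapsto(U_F(a,q)-v)_{a\in A_L}$. The set $I$ and the halfspaces $\{y:p\cdot y\ge0\}$, $p\in X$, have no common point.

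By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. It includes $I$, since all the halfspaces contain the origin. Let $X'$ index its halfspaces, adding an arbitrary point of $X$ if there are none. Then $\operatorname{Feas}(X')$ contains no pair larger than $\operatorname{opt}(X)$, which proves the claim. ∎

Say that $X$ *screens* $Y_1$ from $Y_2$ if every affine function that is nonnegative on $X$ is nonnegative on all of $Y_1$ or on all of $Y_2$. This property passes to subsets of $Y_1$ and $Y_2$.

**Lemma 2 (Exchange).** If $X$ screens $Y_1$ from $Y_2$, then for every probe the following multisets are equal:

$$\{\operatorname{opt}(X\cup Y_1),\ \operatorname{opt}(X\cup Y_2)\}=\{\operatorname{opt}(X),\ \operatorname{opt}(X\cup Y_1\cup Y_2)\}.$$

*Proof.* Put $C_0=\operatorname{Feas}(X)$ and $C_i=\operatorname{Feas}(X\cup Y_i)$, with largest elements $w_0,w_1,w_2$. Applying the screening property to $U_F(\cdot,q)-v$ gives $C_0=C_1\cup C_2$. We may assume $w_0\in C_1$, so $w_1=w_0$.

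The segment from $w_2$ to $w_0$ is covered by the closed sets $C_1,C_2$ and meets both. It therefore contains some $w\in C_1\cap C_2$. Since $w_0\succeq w_2$, we have $w\succeq w_2$. Since $w\in C_2$, it follows that $w=w_2$. Thus $w_2$ is the largest element of $C_1\cap C_2=\operatorname{Feas}(X\cup Y_1\cup Y_2)$. ∎

Suppose $X$ spans an affine space $E$ of dimension two or three. For $y\in E$, let $\operatorname{Vis}_X(y)$ be the set of facets of $\operatorname{conv}X$ whose inequalities $y$ violates.

**Lemma 3 (Planarity).** One can compute in polynomial time a planar graph $\Gamma_X$ on the at most $2|X|$ facets such that:

(a) every nonempty set $\operatorname{Vis}_X(y)$ induces a connected subgraph;

(b) if an affine function is nonnegative on $X$ and negative at $y,y'\in E$, then $\operatorname{Vis}_X(y)$ and $\operatorname{Vis}_X(y')$ intersect or are joined by an edge.

*Proof.* Place the origin of $E$ in the interior of $K=\operatorname{conv}X$. The facets of $K$ correspond to the vertices of the polar $K^\circ=\{a:a\cdot x\le1\text{ on }K\}$. Let $\Gamma_X$ be the graph of $K^\circ$. In dimension three, add diagonals to triangulate its faces.

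The set $\operatorname{Vis}_X(y)$ consists of the vertices $a$ with $a\cdot y>1$. From each vertex, a path along which $a\cdot y$ increases leads to the maximizing face. That face has a connected graph, which proves (a).

The function in (b) is a positive multiple of $1-a\cdot x$ for some nonzero $a\in K^\circ$. Scale $a$ up to the boundary of $K^\circ$. It now lies in a triangle or edge of $\Gamma_X$, and still satisfies $a\cdot y>1$ and $a\cdot y'>1$. So that triangle or edge has a vertex in each of the two sets. ∎

Fix $\epsilon$ with $1/\epsilon$ an integer, and let $\mathcal C=\Delta_{4/\epsilon}$. For each distribution $p$, fix a rounding $\hat p\in\mathcal C$ within distance $\epsilon$. Suppose we have one probe for each follower $F$ and each $c\in\mathcal C$. Write $q_{F,c}(X)$ for the response in its optimum, and put

$$\Psi_c(X)=\sum_FU_{L_F}(c,q_{F,c}(X)),\qquad \Phi_c(X)=\sum_F\big\lfloor U_{L_F}(c,q_{F,c}(X))/\epsilon\big\rfloor .$$

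The vector $\Phi=(\Phi_c)_{c\in\mathcal C}$ takes at most $(k/\epsilon+1)^{|\mathcal C|}$ values. If $X$ screens $Y_1$ from $Y_2$, Lemma 2 gives

$$\Phi(X\cup Y_1\cup Y_2)=\Phi(X\cup Y_1)+\Phi(X\cup Y_2)-\Phi(X).\tag{1}$$

Set $M=4k|\mathcal C|$ and $h=\lfloor\log_{3/2}M\rfloor+1$. For an integer $r\ge1$, put

$$\eta=(3\ln M+1)/r,\qquad \beta=4\eta\sqrt{4+hr}.$$

Choose the least $r$ with $h\beta M\le\epsilon k$. Since $M/k=O(\epsilon^{-3})$, we have $r=\operatorname{poly}(\log k,1/\epsilon)$.

> **Algorithm 1: $\operatorname{Cand}(X,A,j)$, which returns a family of subsets of $A$.**
>
> 1. Start with the family $\{\emptyset\}$. If $j=0$, return it.
> 2. For every $R\subseteq A$ with $|R|\le r$, put $X'=X\cup R$. For every two disjoint vertex sets $V_1,V_2$ of $\Gamma_{X'}$ with no edge between them:
>    - put $A_i=\{y\in A:\emptyset\ne\operatorname{Vis}_{X'}(y)\subseteq V_i\}$ for $i=1,2$;
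>    - add all sets $R\cup Z_1\cup Z_2$ with $Z_i\in\operatorname{Cand}(X',A_i,j-1)$.
> 3. Keep one set $Z$ for each value of $\Phi(X\cup Z)$, and return the family.

**Lemma 4 (The Candidates Are Exhaustive).** Let $N$ be the encoding length of the game, the probes and a list $S$. In time $N^{\operatorname{poly}(\log k,1/\epsilon)}$ one can compute a family $\mathcal L$ of nonempty subsets of $S$ with the following property. For every nonempty $X^*\subseteq S$, some $Z\in\mathcal L$ satisfies:

(a) every point of $\operatorname{conv}Z$ is within $2\epsilon$ of $\operatorname{conv}X^*$;

(b) $|\Psi_c(Z)-\Psi_c(X^*)|\le2\epsilon k$ for all $c\in\mathcal C$.

*Proof.* For every $\mathcal C'\subseteq\mathcal C$, form $S'=\{p\in S:\hat p\in\mathcal C'\}$. Put all subsets of $S'$ of size one or two into $\mathcal L$. For every affinely independent $X_0\subseteq S'$ of size three or four, also add the sets

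$$X_0\cup Z,\qquad Z\in\operatorname{Cand}(X_0,\ S'\cap\operatorname{aff}X_0,\ h).$$

The recursion has depth $h$. Each call makes at most $(|S|+1)^r3^{2(4+hr)}$ choices of $(R,V_1,V_2)$ and returns at most $(k/\epsilon+1)^{|\mathcal C|}$ sets. This gives the running time.

Given $X^*$, take $\mathcal C'=\{\hat p:p\in X^*\}$. Then $X^*\subseteq S'$, and every subset of $S'$ satisfies (a).

Choose a basis in $X^*$ for each probe, and let $Y^*$ be the union of these bases. Give each point a weight $w$ equal to the number of bases containing it. Then $|Y^*|\le w(Y^*)\le M$. If $Y^*$ is collinear, its extreme points satisfy (b). Otherwise choose an affinely independent $X_0\subseteq Y^*$ that spans $\operatorname{aff}Y^*$.

*Claim.* Let $0\le j\le h$, and let $X_0\subseteq X\subseteq Y^*$ with $|X|\le4+(h-j)r$. Let $A\subseteq S'\cap\operatorname{aff}X_0$, and let $Y\subseteq A\cap Y^*$ with $w(Y)<(3/2)^j$. Then there are $Y'\subseteq Y$ and $Z\in\operatorname{Cand}(X,A,j)$ with

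$$w(Y\setminus Y')\le j\beta\,w(Y),\qquad \Phi(X\cup Z)=\Phi(X\cup Y').$$

We use induction on $j$. The claim is trivial if $Y$ is empty, which is forced when $j=0$.

Otherwise, draw $r$ points of $Y$ independently in proportion to their weights, as in the construction of $\epsilon$-nets [15]. At most $M^3$ open halfspaces of $\operatorname{aff}X_0$ are bounded by hyperplanes spanned by points of $Y^*$. A halfspace containing more than an $\eta$ fraction of the weight of $Y$ is missed with probability at most $e^{-\eta r}<M^{-3}$. Hence some sample $R$ meets all such halfspaces. With $X'=X\cup R$, the points of $Y$ violating any one facet of $\operatorname{conv}X'$ then weigh at most $\eta w(Y)$.

Assign the weight of each $y\in Y\setminus\operatorname{conv}X'$ to one facet in $\operatorname{Vis}_{X'}(y)$. The theorem of Lipton and Tarjan [16] partitions a vertex-weighted planar graph on $\nu$ vertices into $V_0,V_1,V_2$ such that:

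- $|V_0|\le\sqrt{8\nu}$;
- no edge joins $V_1$ and $V_2$;
- each of $V_1,V_2$ has at most two thirds of the weight.

Apply it to $\Gamma_{X'}$, and discard the points of $Y$ that violate a facet in $V_0$. They weigh at most $4\sqrt{|X'|}\,\eta w(Y)\le\beta w(Y)$. By Lemma 3(a), every remaining point lies in $Y_0=Y\cap\operatorname{conv}X'$ or in one of the sets $Y_i=Y\cap A_i$, $i=1,2$. Moreover $w(Y_i)\le\frac23w(Y)$ for $i=1,2$.

Induction gives $Y_i'$ and $Z_i$ for $i=1,2$. Put $Y'=Y_0\cup Y_1'\cup Y_2'$, which satisfies the weight bound. By Lemma 3(b), $X'$ screens $A_1$ from $A_2$. Two applications of (1) give

$$\Phi(X'\cup Z_1\cup Z_2)=\Phi(X'\cup Y_1'\cup Y_2').$$

The right side equals $\Phi(X\cup Y')$, because $R\subseteq Y_0\subseteq\operatorname{conv}X'$. Step 3 keeps a set with this value, which proves the claim.

Apply the claim with $X=X_0$, $Y=Y^*$ and $j=h$. The lost weight is at most $\epsilon k$, so at most $\epsilon k$ probes lose a basis point. By Lemma 1, $|\Psi_c(X_0\cup Y')-\Psi_c(X^*)|\le\epsilon k$. Two sets with the same $\Phi$ have values of $\Psi_c$ within $\epsilon k$ of each other. This proves (b). ∎

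**Theorem 1.** Let $n\le4$, let all payoffs lie in $[0,1]$, and let $\epsilon,\delta\in(0,1)$. Write $N$ for the input length.

(a) Given a list $S$ and a lexicographic rule $s$, one can find in time $N^{\operatorname{poly}(\log k,1/\epsilon)}$ a set $Z\subseteq S$ with $W(s,Z)\ge\max_{X\subseteq S}W(s,X)-\epsilon k$.

(b) In time $(N/\delta)^{\operatorname{poly}(\log k,1/\epsilon)}$ one can find $Z$ with $W^+_\delta(Z)\ge W^*(s)-\epsilon k$ for every $s$.

(c) In the same time one can find $Z$ with $W(s,Z)\ge\sup_PW^-_\delta(P)-\epsilon k$ for every $s$.

*Proof.* We obtain error $8\epsilon k$, which suffices after rescaling $\epsilon$. In each part we fix a competing commitment $P$ and choose $X^*\subseteq S$ whose hull is within Hausdorff distance $\epsilon$ of $P$. For the set $Z$ from Lemma 4, we find $k$-Lipschitz functions $J_{\rm out},J_{\rm in}$ on $\Delta(A_L)$ with

$$J_{\rm out}(c)\ge\Psi_c(Z),\qquad \Psi_c(X^*)\ge J_{\rm in}(c)-\epsilon k\qquad(c\in\mathcal C).\tag{2}$$

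For (a), let $X^*$ be the competing subset. Each probe maximizes $v$ and then follows $s$. Let $J_{\rm out}$ and $J_{\rm in}$ be the leader's total payoffs against the responses to $Z$ and to $X^*$, respectively. Then (2) is immediate.

For (b) and (c), take $S=\Delta_Q$ with $Q=\lceil16/(\epsilon\delta)\rceil$. Let $X^*$ consist of the roundings to $S$ of all points of $P$. The guarantees against $P$ and $X^*$ differ by at most $\epsilon\delta/4$. The probe for $(F,c)$ first maximizes

$$v\pm\tfrac\delta2\,U_{L_F}(c,q)$$

and then the coordinates of $q$. We use the plus sign for (b) and the minus sign for (c). In both cases $q_{F,c}(Y)\in\mathsf{BR}_F^{\delta/2}(Y)$ for every $Y$.

In (b), every $q\in\mathsf{BR}_F(P)$ lies in $\mathsf{BR}_F^{\epsilon\delta/2}(X^*)$. Optimality of the probe gives $U_{L_F}(c,q_{F,c}(X^*))\ge U_{L_F}(c,q)-\epsilon$. So (2) holds with $J_{\rm out}=J^+_\delta(Z,\cdot)$ and $J_{\rm in}=J^+_0(P,\cdot)$.

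In (c), we have $q_{F,c}(X^*)\in\mathsf{BR}^\delta_F(P)$. Also, every $q\in\mathsf{BR}_F(Z)$ satisfies $U_{L_F}(c,q)\ge U_{L_F}(c,q_{F,c}(Z))$, since otherwise it would beat the probe's optimum. So (2) holds with $J_{\rm out}=J^-_0(Z,\cdot)$ and $J_{\rm in}=J^-_\delta(P,\cdot)$.

Now let $p\in\operatorname{conv}Z$. Some $p'\in P$ is within $3\epsilon$ of $p$, and hence within $4\epsilon$ of $\hat p$. By (2) and Lemma 4,

$$J_{\rm out}(p)\ge\Psi_{\hat p}(Z)-\epsilon k\ge J_{\rm in}(\hat p)-4\epsilon k\ge J_{\rm in}(p')-8\epsilon k.$$

The family $\mathcal L$ does not depend on $P$. We output the member maximizing $W(s,\cdot)$, $W^+_\delta$ or $W^-_0$, respectively. ∎

## 5 Hardness Results

### 5.1 Five Leader Actions

**Theorem 2.** Consider binary games with $n=5$ and follower payoffs in $[0,1]$.

(a) For every $\epsilon\in(0,1/2)$ there is a constant $m$ for which the following is NP-hard. Given a game with at most $m$ actions per follower and an integer $Q$ in unary, distinguish between:

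- **Yes:** some $X\subseteq\Delta_Q$ has $W(s,X)=k$ for every $s$, and $W^-_{1/Q}(X)\ge(1-\epsilon)k$.
- **No:** every commitment $P$ has $W^+_{1/Q}(P)\le\epsilon k$. In particular, $W^*(s)\le\epsilon k$ for every $s$.

(b) For $m=9$ and every $s$, approximating $W^*(s)$ within any constant factor is NP-hard. Under ETH, there is $c>0$ such that no polynomial-time algorithm achieves a factor $k^{c/\log\log k}$.

These bounds also apply to algorithms that output a finite rational set instead of a value, since $W^+_0$ can be evaluated on the output.

The proof passes through a geometric clique problem.

**Definition 3 (Contact System).** A *contact system* in $\mathbb R^d$ is a finite set of *options*, partitioned among *owners*. An option $o$ has a point $z_o\in\mathbb Z^d$ and an affine function $\ell_o$ with integer coefficients, such that $\ell_o(z_o)=0$. For $o\ne o'$, the *slack*

$$\sigma(o,o')=\ell_o(z_{o'})$$

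must be nonzero, and it must be negative if the two options have the same owner. A *clique* is a set of options in which every ordered pair of distinct options has positive slack. Let $\omega$ be the largest size of a clique.

We first turn a contact system into a game with $d+1$ leader actions. Let the integer $R\ge1$ bound the absolute values of the coordinates of all $z_o$ and all gradients $\nabla\ell_o$. Put

$$D=2dR,\qquad \rho=\frac1{100D}.$$

**Leader.** Her actions are the vertices of the simplex $T=\operatorname{conv}\{t_0,t_0+De_1,\dots,t_0+De_d\}$, where $t_0=(-R,\dots,-R)$. We identify her mixed strategies with the points $z\in T$. Each $z_o$ then belongs to $\Delta_D$.

**Good actions.** There is one follower per owner. For each of his options $o$, he has a good action with payoff $\ell_o(z)$. It pays the leader $1$.

**Decoys.** For each of his options $o$, he also has $2d$ decoys, with payoffs

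$$\ell_o(z)+\rho\big(\pm(z-z_o)_j-\rho\big),\qquad j=1,\dots,d.$$

They pay the leader $0$.

All these payoffs are affine in $z$, so they define a matrix game. Each $\ell_o$ is $D$-Lipschitz in the maximum norm, and $|\ell_o|\le D^2$ on $T$. Every action belonging to $o$ pays within $2\rho D=1/50$ of $\ell_o$ on $T$.

**Lemma 5 (Commitments Are Cliques).** Let $0\le\delta\le\rho^2$, and let $X$ be the set of points of a maximum clique. Then

$$W^-_\delta(X)\ge(1-\delta/\rho^2)\,\omega,\qquad W^+_\delta(P)\le\omega+k\delta/\rho^2\quad\text{for all }P.$$

In particular, $W^*(s)=W(s,X)=\omega$ for every $s$.

*Proof.* Let $o$ belong to the clique. Its good action guarantees its owner $0$ against $X$. At $z_o$ this action pays $0$, and its decoys pay $-\rho^2$. All his other actions pay at most $-1+1/50$ there. A $\delta$-response pays at least $-\delta$ at $z_o$, so it gives the good action probability at least $1-\delta/\rho^2$. This proves the first bound.

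For the second, fix $P$ and a $\delta$-response for each follower. Call a follower *active* if his response $q$ gives good actions total probability greater than $\delta/\rho^2$. It suffices to show that at most $\omega$ followers are active.

Let $z^*\in P$ be a critical point of an active follower. At $z^*$, his response $q$ loses at most $\delta$ compared with a best response. If $\|z^*-z_o\|_\infty>2\rho$, then some decoy beats the good action of $o$ by more than $\rho^2$. So he must have an option $o$ with

$$\|z^*-z_o\|_\infty\le2\rho.\tag{3}$$

At $z^*$, the good action of $o$ pays at least $-1/50$. His maxmin value is therefore at least $-1/50$. Every action belonging to another of his options pays at most $-1+2/50$ at $z^*$. Thus $q$ gives those actions total probability at most $2\delta$. Consequently, on all of $T$,

$$|U_F(z,q)-\ell_o(z)|\le\tfrac1{50}+4\delta D^2<\tfrac1{25}.$$

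Since $q$ guarantees at least $-1/50-\delta$, we obtain

$$\ell_o(z)\ge-\tfrac12\qquad\text{for all }z\in P.\tag{4}$$

Let $o,o'$ be the options obtained from two different active followers. Combining (4) for $o$ with (3) for $o'$ gives $\sigma(o,o')\ge-1/2-1/50>-1$. The slack is a nonzero integer, so it is positive. The options of the active followers thus form a clique. ∎

We next construct hard systems in $\mathbb R^4$. Write points as $(x,y)\in\mathbb R^3\times\mathbb R$. A system has *graph form with bound $B$* if $B\ge1$ is an integer and every option satisfies

$$z_o=(x_o,y_o),\qquad \ell_o(x,y)=y-y_o-g_o\cdot(x-x_o),$$

with $\|x_o\|_2,\|g_o\|_2\le B$ and $|y_o|\le B^2$.

We use the following result of Feige [10]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses.

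**Lemma 6 (A Constant Gap).** From such a formula one can construct in polynomial time a system in graph form, with polynomial bound, $k_0$ owners and at most seven options per owner. In the first case $\omega=k_0$. In the second case $\omega\le(1-\alpha/25)k_0$.

*Proof.* For integers $u\ge0$ and $a\in\{0,\dots,6\}$, define a point and a slope in the plane:

$$\xi_{ua}=30u+a,\qquad \zeta_{ua}=900u^2+60ua-a^2,\qquad \lambda_{ua}=60u-2a.$$

With $e=30(u'-u)$, expansion gives

$$\kappa(u,a;u',a'):=\zeta_{u'a'}-\zeta_{ua}-\lambda_{ua}(\xi_{u'a'}-\xi_{ua})=e^2+2e(a+a')-(a-a')^2.$$

If $u=u'$, this is $-(a-a')^2\ge-36$. If $u\ne u'$, it is at least $e^2-24|e|-36\ge144$.

Number the clauses $u$ and the variables $v$ starting from $1$. Label the seven satisfying assignments of each clause by $a\in\{0,\dots,6\}$. Options are tuples $(u,a,v,b,\theta)$, and there are three kinds of owners.

- **Clause owners.** Clause $u$ has the seven options $(u,a,0,0,1)$.
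- **Variable owners.** Variable $v$ has the options $(0,0,v,b,-1)$, for $b\in\{0,1\}$.
- **Occurrence owners.** An occurrence of $v$ in $u$ has the seven options $(u,a,v,b,0)$ in which $a$ assigns the value $b$ to $v$.

Give the option $o=(u,a,v,b,\theta)$ the data

$$x_o=(\xi_{ua},\ \xi_{vb},\ \zeta_{ua}-\zeta_{vb}),\qquad y_o=\zeta_{ua}+\zeta_{vb}-|\theta|,$$

$$g_o=\big((1+\theta)\lambda_{ua},\ (1-\theta)\lambda_{vb},\ -\theta\big).$$

Substitution yields

$$\sigma(o,o')=(1+\theta)\,\kappa(u,a;u',a')+(1-\theta)\,\kappa(v,b;v',b')+|\theta|-|\theta'|.$$

We check the sign for $o\neq o'$.

1. Suppose $o$ belongs to clause $u$. If $u'\ne u$, the slack is positive. If $o'$ belongs to the same clause, the slack is $-2(a-a')^2<0$. If $o'$ belongs to an occurrence in $u$, it is $1-2(a-a')^2$. This is positive for $a=a'$ and negative otherwise.
2. If $o$ belongs to a variable, the same analysis applies to $v$ and $b$.
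3. Suppose $o$ belongs to an occurrence. If $o'$ has the same owner, the slack is $-(a-a')^2-(b-b')^2<0$. Otherwise $(u',v')\ne(u,v)$, and the slack is at least $144-36-1>0$.

So we have a contact system. Its cliques are exactly the choices of at most one option per owner in which every chosen occurrence agrees with its clause and its variable, when those are chosen. A satisfying assignment gives a clique of size $k_0$.

Conversely, suppose a clique misses $t$ owners. Read an assignment from its variable options, filling in missing values arbitrarily. A clause is satisfied if it, its three occurrences and its three variables are all represented in the clique. Each missing owner affects at most five clauses, so at most $5t$ clauses are violated. There are at least $k_0/5$ clauses. In the second case, therefore, $t\ge\alpha k_0/25$. ∎

The next lemma amplifies this gap while keeping the dimension fixed.

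**Lemma 7 (Nesting).** Take two systems in graph form, with bounds $B,B'$ and clique numbers $\omega,\omega'$. There is an explicit system in graph form whose options are pairs of options and whose owners are pairs of owners. It has bound $7B^2B'$ and clique number $\omega\omega'$.

*Proof.* Put $\Lambda=6BB'$. To a pair of options with data $(x,y,g)$ and $(x',y',g')$, assign the data

$$\big(\Lambda x+x',\quad \Lambda^2y+\Lambda\,g\cdot x'+y',\quad \Lambda g+g'\big).$$

These satisfy the bound $\Lambda B+B'\le7B^2B'$. The slack from $(o_1,o_1')$ to $(o_2,o_2')$ is

$$\Lambda^2\sigma(o_1,o_2)+\Lambda\big[(g_2-g_1)\cdot x_2'-g_1'\cdot(x_2-x_1)\big]+\sigma'(o_1',o_2').$$

If $o_1=o_2$, this equals $\sigma'(o_1',o_2')$. Otherwise it has the sign of the nonzero integer $\sigma(o_1,o_2)$, because the last two terms have total absolute value at most

$$4\Lambda BB'+4B'^2\le28B^2B'^2<\Lambda^2.$$

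Both slack requirements of Definition 3 follow. A set of pairs is a clique exactly when its first components form a clique and, for each first component, the accompanying second components form a clique. The clique number is therefore $\omega\omega'$. ∎

*Proof of Theorem 2.* Start with the system of Lemma 6, which has some bound $B$. Apply Lemma 7 repeatedly, always with this system as the first factor. With $h$ factors we get $k=k_0^h$ owners, at most $7^h$ options per owner, and bound at most $(7B^2)^h$. In the two cases,

$$\omega=k\qquad\text{or}\qquad \omega\le(1-\alpha/25)^hk.\tag{5}$$

For (a), choose a constant $h$ with $(1-\alpha/25)^h\le\epsilon/2$. The game of Lemma 5 has five leader actions and at most $9\cdot7^h$ actions per follower. Its parameter $D$ is polynomially bounded.

Replace each follower payoff $u$ by $(u+2D^2)/(4D^2)\in[0,1]$. Put $Q=8\cdot10^4D^4\lceil1/\epsilon\rceil$, so that $\Delta_D\subseteq\Delta_Q$. Tolerance $1/Q$ in the new game corresponds to tolerance $\delta=4D^2/Q$ in the old one, and $\delta/\rho^2\le\epsilon/2$. Lemma 5 gives both the Yes and the No conclusions.

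For (b), give every option its own owner. This is still a contact system, with the same $\omega$. Now $m=9$, and the number of followers satisfies $k_0^h\le k\le(7k_0)^h$. The values in the two cases differ by a factor $2^{\Omega(h)}$, so constant $h$ gives any constant factor.

Finally, start from a 3SAT formula on $\nu$ variables and take $h=\lceil\sqrt\nu\rceil$. Since $k_0,B\le\nu^{O(1)}$, the game can be built in time $2^{O(\sqrt\nu\log\nu)}$. Also $\log k/\log\log k=O(h)$. For small enough $c>0$, a polynomial-time approximation within $k^{c/\log\log k}$ would therefore decide 3SAT in time $2^{o(\nu)}$. This contradicts ETH. ∎

**Corollary 1 (Four Actions Is the Limit).** Unless NP has quasi-polynomial-time algorithms, no part of Theorem 1 extends to $n=5$, for any fixed $\epsilon<1$.

*Proof.* Use Theorem 2(a) with a parameter $\epsilon'<(1-\epsilon)/2$, and take $S=\Delta_Q$ and $\delta=1/Q$. In the Yes case, each of the three guarantees yields a set $Z$ with $W^+_\delta(Z)\ge(1-\epsilon'-\epsilon)k>\epsilon'k$. In the No case there is no such set. ∎

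### 5.2 Recognizing an Ambiguity Advantage

The ambiguity gap can be unbounded, even in zero-sum games [5]. We show that it is hard to tell when it is large, although $V^*$ is easy to compute for fixed $n$.

**Theorem 3.** Fix an integer $C\ge2$ and any tie-breaking rule $s$.

(a) For $n=5$ and nonnegative leader payoffs, it is NP-hard to distinguish $G(s)=1$ from $G(s)\ge C$.

(b) For zero-sum games with $n=6$, it is NP-hard to distinguish $G(s)\le1+1/C$ from $G(s)\ge C$.

*Proof of (a).* Use (5) with a constant $h$ so large that $k\ge C$ and either $\omega=k$ or $\omega\le k/C$. To the game of Lemma 5, add one follower with two actions. At $z=(x,y)$ they pay him $0$ and $y-2R$. They pay the leader $0$ and $k/C$, respectively.

He uses the second action with positive probability only if $P\subseteq\{y\ge2R\}$. In that case (3) is impossible, so no other follower uses a good action. The singleton $\{t_0+De_4\}$ has $y=7R$ and earns $k/C$. Hence $W^*(s)=\max\{\omega,k/C\}$.

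Distinct options have distinct integer points, since their slack is nonzero. By (3), at most one follower uses a good action against a singleton. Hence $V^*=k/C$, and $G(s)$ is either $C$ or $1$. ∎

The proof of (b) is in Appendix A.1.

### 5.3 More Leader Actions

In binary games, a factor $k$ is easy to achieve when ties favor the leader. Every maxmin response is a best response to a critical point. So $W^*(s)$ is at most the sum of the $k$ individual Stackelberg values, and the leader can secure the largest of them. A constant number of leader actions can make this nearly the best possible guarantee.

**Theorem 4.** Assume Gap-ETH. For every $\epsilon>0$ there is a constant $n$ such that, for every $s$, no polynomial-time algorithm approximates $W^*(s)$ within a factor $k^{1-\epsilon}$ in binary games with $n$ leader actions.

The proof is in Appendix A.2.

## A Appendix

### A.1 Zero-Sum Games

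*Proof of Theorem 3(b).* Use (5) with either $\omega=k$ or $\omega\le k/(4C)$, and start from the game of Lemma 5. Put $E=2D^2$ and $H=4C(2E+1)$.

Add a leader action $\star$. Write a mixed strategy as $(\tau,z)$, where $\tau$ is the probability of $\star$ and $z\in T$ describes the remaining probability.

**Main followers.** An action that paid $u(z)$ now pays $E+(1-\tau)u(z)$, plus $\tau H$ if it is a decoy. Since $|u|\le E$, all these payoffs are nonnegative.

**Extra followers.** Add $k$ followers, each with a safe action paying $1$ and a risky action paying $(1-\tau)H$.

The game is zero-sum, so the leader's *loss* is the sum of the followers' payoffs. It is always at least $k$. Thus $G(s)$ is the optimal classical loss divided by the optimal ambiguous loss.

Against a singleton, a main follower gets between $\tau H$ and $\tau H+2E$. An extra follower gets between $(1-\tau)H$ and $(1-\tau)H+1$. Hence

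$$kH\le-V^*\le k(H+2E+1).\tag{6}$$

Suppose $\omega=k$. Commit to $\star$ together with the points of a maximum clique. For an option $o$ in the clique, the good action guarantees $E$. It is also the unique best response at $(0,z_o)$, where it pays exactly $E$. It is therefore the unique maxmin response. The extra followers play safe, since the risky action pays $0$ at $\star$. The loss is at most $k(2E+1)$, so (6) gives $G(s)\ge4C$.

Now suppose $\omega\le k/(4C)$, and fix any $P$. We show that at most $\omega$ main followers use good actions.

Suppose a follower's maxmin response uses the good action of $o$. This action is a best response at his critical point $(\tau,z)$. Comparing it with its decoys gives

$$\tau H\le\rho^2,\qquad \|z-z_o\|_\infty\le\rho.\tag{7}$$

His maxmin value is thus at least $E-1/50$. If an option $\tilde o$ has $\sigma(\tilde o,o)<0$, then at any point satisfying (7), every action belonging to $\tilde o$ pays at most

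$$E-(1-\rho^2)\tfrac{24}{25}+\rho^2<E-\tfrac12.\tag{8}$$

Applying (8) to his other options shows that his response uses only actions belonging to $o$.

Let $o'$ be the option obtained in this way from another follower. If $\sigma(o,o')<0$, then by (8) the first follower receives less than $E-1/2$ at the second follower's critical point. This contradicts his guarantee. So these options form a clique, as claimed.

Evaluate the loss at a point of $P$ with the largest value $\bar\tau$ of $\tau$. Each extra follower receives at least his maxmin value, which is at least $(1-\bar\tau)H$. At least $k-\omega$ main followers use only decoys, and each of them receives at least $\bar\tau H$. The loss is therefore at least $(k-\omega)H$. By (6),

$$G(s)\le\frac{1+1/(4C)}{1-1/(4C)}\le1+\frac1C.\qquad∎$$

### A.2 Nearly Linear Hardness

We use the following consequence of the Gap-ETH theorem of Dinur and Manurangsi [6]. Consider constraint satisfaction instances with $K$ variables, an alphabet given in the input, and one constraint on each pair of variables. Under Gap-ETH, there is no function $f$ and no algorithm with running time $f(K)\cdot\operatorname{poly}(\text{input length})$ that distinguishes satisfiable instances from those in which every assignment satisfies at most $K^{3/2}$ constraints. Their theorem has the stronger bound $K^{1+o(1)}$ in place of $K^{3/2}$.

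*Proof of Theorem 4.* Fix an even integer $r>4/\epsilon$ and put $k=K^{r/2}$. We may assume that $K$ is large, since bounded $K$ can be handled by enumeration. We may also assume that every constraint has a satisfying pair of values.

We first choose $k$ tuples of $r$ constraints each, with the following property:

$(\ast)$ Every set of at most $4rK^{3/2}$ constraints fully contains fewer than $K^2$ of the tuples.

Such a set has density at most $16r/\sqrt K$. For independent uniform tuples, it contains $K^2$ or more of them with probability at most

$$\binom{k}{K^2}\left(\frac{16r}{\sqrt K}\right)^{rK^2}\le\frac{(16r)^{rK^2}}{(K^2)!}<2^{-K^2}.$$

There are fewer than $2^{K^2}$ sets of constraints, so a choice with property $(\ast)$ exists. Exhaustive search finds one in time depending only on $K$.

Each tuple is an owner. Encode variables and values as positive integers. Let $u_0$ be the index of the tuple, and let $u_{2i-1}<u_{2i}$ be the variables of its $i$th constraint. An option chooses values $a_1,\dots,a_{2r}$ such that $(a_{2i-1},a_{2i})$ satisfies the $i$th constraint for each $i$. Put $a_0=0$ and $I=\{0,\dots,2r\}$. For a large integer $\Lambda$, define

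$$\sigma(o,o')=\sum_{A\subseteq I}\Lambda^{|I\setminus A|}\prod_{j\in I\setminus A}(u_j-u_j')^2\cdot\Big(\mathbf 1[A\ne I]-2\sum_{j\in A}(a_j-a_j')^2\Big).$$

This integer polynomial has degree at most two in each coordinate of $o'$, and it vanishes when $o=o'$. Let $z_{o'}$ list all nonconstant monomials with these degree bounds. Then $\sigma(o,o')=\ell_o(z_{o'})$ for an integer affine function $\ell_o$. The dimension depends only on $r$.

For $o\ne o'$, let $A_0=\{j:u_j=u_j'\}$. All terms with $A\not\supseteq A_0$ vanish, and the term with $A=A_0$ is nonzero. All remaining terms carry smaller powers of $\Lambda$. For a polynomially large $\Lambda$, the term with $A=A_0$ therefore determines the sign.

Thus the slack is positive if the owners differ and $a_j=a_j'$ whenever $u_j=u_j'$. It is negative otherwise. We have a contact system, and a satisfying assignment gives $\omega=k$.

Suppose instead that every assignment satisfies at most $K^{3/2}$ constraints, and take a clique. For each position $j\ge1$, its options agree with a single assignment $\pi_j$, meaning that $a_j=\pi_j(u_j)$. Let $E_i$ be the set of constraints on pairs $u<v$ that are satisfied by $(\pi_{2i-1}(u),\pi_{2i}(v))$.

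Let each variable follow $\pi_{2i-1}$ or $\pi_{2i}$ by an independent fair coin. This satisfies each member of $E_i$ with probability at least $1/4$, so $|E_i|\le4K^{3/2}$. Every owner in the clique has all its constraints in $\bigcup_iE_i$. By $(\ast)$, we get $\omega<K^2=k^{4/r}<k^\epsilon$.

Lemma 5 turns this system into a binary game with a constant number of leader actions and $W^*(s)=\omega$. An approximation within $k^{1-\epsilon}$ would distinguish the two cases, contradicting [6]. ∎
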